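# Optimal Estimation of Total Variation Distance from Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. We prove that estimating the total variation distance between two unknown distributions on $N$ elements, to additive error $\varepsilon$, requires $\Omega(\varepsilon^{-2}\log\log N)$ adaptive conditional samples.

   **Context:** The earlier lower bounds are $\tilde\Omega(\log\log N)$ (Chakraborty et al., 2024) and $\Omega(\varepsilon^{-2})$ (Canonne et al., 2015). They leave open whether the two costs multiply.

2. We give an estimator, and a second lower bound, that together with the first determine the query complexity up to an absolute constant for all $N\ge3$ and $\varepsilon\le1/64$.

   **Context:** The best earlier estimator uses $(\varepsilon^{-2}\log\log N+\varepsilon^{-7})\,\mathrm{polylog}(1/\varepsilon)$ queries (Adar et al., 2025).

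## Abstract

A conditional sampling oracle takes a subset of the domain and returns a sample from an unknown distribution restricted to that subset. We study how many such queries are needed to estimate the total variation distance between two unknown distributions on $N$ elements to additive error $\varepsilon$. We show that the answer is
$$\Theta\!\left(\frac{\log\log N+\log\min\{N,1/\varepsilon\}}{\varepsilon^2}\right).$$
The upper bound rests on an exact simulation of a Bradley–Terry comparison between a domain element and a virtual item of any chosen mass. The main lower bound reduces arbitrary adaptive queries to many independent binary searches, of which $\Omega(\varepsilon^{-2})$ must be completed.

## 1 Introduction

Measuring how far apart two distributions are is a basic task in learning and statistics. With ordinary samples, estimating the total variation distance on $N$ elements takes $\Theta(N/\log N)$ observations even at constant accuracy (Valiant & Valiant, 2011). The conditional sampling model (Canonne et al., 2015; Chakraborty et al., 2016) lets the learner choose the subset from which each sample is drawn, and this greatly reduces the dependence on $N$.

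In this model, deciding whether two unknown distributions are equal or far apart takes about $\log\log N$ queries (Falahatgar et al., 2015; Chakraborty et al., 2024). Adar et al. (2025) showed that the same dependence on $N$ suffices to estimate the distance. Their estimator uses $(\varepsilon^{-2}\log\log N+\varepsilon^{-7})\,\mathrm{polylog}(1/\varepsilon)$ queries.

Two questions remain. First, their estimator samples about $\varepsilon^{-2}$ elements and runs a separate search for the mass of each one. The known lower bounds allow these searches to be shared, for a total cost of $\log\log N+\varepsilon^{-2}$. Second, the term $\varepsilon^{-7}$ dominates unless $N$ is doubly exponential in $\varepsilon^{-5}$, so the dependence on accuracy is undetermined over most of the parameter range.

In this paper, we answer both questions.

**Summary of contribution:**

Theorem 4.1 shows that the searches cannot be shared: the cost $\log\log N$ must be paid $\Omega(\varepsilon^{-2})$ times. Its proof compares the true oracle with an oracle that chooses the mass of an element only when the element is returned. The likelihood ratio between the two has a closed form, which lets us handle arbitrary adaptive query sets.

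Theorem 3.1 gives an estimator that removes the polylogarithmic factor from the term $\varepsilon^{-2}\log\log N$ and replaces $\varepsilon^{-7}$ by $\varepsilon^{-2}\log\min\{N,1/\varepsilon\}$. Theorem 4.2 shows that this second term is also necessary.

## 2 Preliminary

Logarithms are natural unless a base is shown. All implicit constants are absolute.

**Conditional Samples:** Let $P,Q$ be distributions on $[N]$ with mass functions $p,q$. A query names one of them, say $P$, and a nonempty set $S\subseteq[N]$. The oracle returns $x\in S$ with probability $p(x)/P(S)$, using fresh randomness. Taking $S=[N]$ gives an ordinary sample. If $P(S)=0$, the oracle reports failure. Our estimator never makes such a query.

**Overlap and Bias:** For $x$ with $p(x)+q(x)>0$, define
$$f(x)=\frac{p(x)-q(x)}{p(x)+q(x)},\qquad h(x)=\frac{2p(x)q(x)}{p(x)+q(x)},\qquad g(f)=\frac1{1+|f|}.$$
Then $h\le(p+q)/2$, and
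$$h(x)\,g(f(x))=\min\{p(x),q(x)\},\qquad \sum_x\min\{p(x),q(x)\}=1-d_{\rm TV}(P,Q).\tag{1}$$
A *coin of bias $f$* produces independent $\pm1$ flips with mean $f$.

**Score:** A *$P$-trial for $x$* draws $y\sim P$, queries $P$ on $\{x,y\}$, and succeeds if the answer is $x$. Its success probability is the score
$$\alpha(x)=p(x)+\sum_{y\ne x,\ p(y)>0}p(y)\,\frac{p(x)}{p(x)+p(y)}.$$
We define $Q$-trials and their success probability $\beta(x)$ in the same way. If $q(x)=0$, then $\beta(x)=0$.

**Noisy Binary Search:** The following is the only non-textbook result that our proofs use.

**Lemma 2.1** (Karp & Kleinberg, 2007). *Given coins with unknown heads probabilities $a_0\le\dots\le a_k$, where $k\ge1$, there is an algorithm that makes $O(\log(k+1))$ flips and returns an index $0\le i<k$. If $a_0\le1/2\le a_k$, then with probability at least $2/3$ the interval $[a_i,a_{i+1}]$ meets $[1/3,2/3]$.*

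**Problem Formulation:** Let $\mathsf T(N,\varepsilon)$ be the least $T$ for which some randomized adaptive algorithm makes at most $T$ queries and, for every $P,Q$ on $[N]$, outputs a number within $\varepsilon$ of $d_{\rm TV}(P,Q)$ with probability at least $2/3$. Throughout, $N\ge3$ and $0<\varepsilon\le1/64$. We write
$$B=\log\log N+\log\min\{N,1/\varepsilon\}.$$

## 3 VCE: Virtual Comparison Estimator

A query compares masses within one distribution, whereas $f(x)$ compares masses across two. We connect the two distributions through a virtual item of known mass $\rho\in(0,1]$.

The procedure $\mathrm{Duel}_P(x,\rho)$ repeats independent rounds until it declares a winner. Each round forms a set $A\subseteq[N]\setminus\{x\}$ by including each element independently with probability $\rho$. It then performs one of four experiments, chosen uniformly:

1. Draw $y\sim P$. If $y=x$, then $x$ wins.
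2. With probability $\rho$, the virtual item wins.
3. Draw $y\sim P$. If $y\ne x$ and a query to $P$ on $A\cup\{x,y\}$ returns $x$, then $x$ wins.
4. If a query to $P$ on $A\cup\{x\}$ does not return $x$, the virtual item wins.

**Lemma 3.1.** *If $p(x)>0$, then $x$ wins $\mathrm{Duel}_P(x,\rho)$ with probability exactly $p(x)/(p(x)+\rho)$. The expected number of queries is at most $8/\alpha(x)$.*

Duels under $P$ and $Q$ will give us a coin of bias exactly $f(x)$. The next lemma turns such a coin into an estimate of $g$.

**Lemma 3.2.** *Let $0\le J_0<J_1$ be integers and $L=J_1-J_0+1$. Given a coin of any bias $f\in[-1,1]$, the procedure in Appendix B makes $O(L)$ flips in expectation and returns $\hat g$ with $\mathbb E\hat g^2=O(1)$. Its mean $\tilde g(f)$ is even in $f$ and satisfies*
$$0\le\tilde g(f)-g(f)\le2^{-J_1/2}+\mathbf 1\{J_0>0\}\,2^{1+J_0/2}f^2 .$$

Both lemmas are proved in Appendix C.

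### 3.1 Algorithm

Step 1 is performed once. Steps 2–5 produce one random variable $Y_P$.

**Step 1: Set aside elements whose sign is evident.** Let $J_1=\lceil2\log_2(8/\varepsilon)\rceil$. If $\varepsilon N^2\ge1$, set $J_0=0$ and $S_+=S_-=\emptyset$. Otherwise set
$$J_0=\lfloor2\log_2(1/(\varepsilon N^2))\rfloor,\qquad n_0=\lceil10^4/\varepsilon^2\rceil,\qquad\lambda=100N/n_0,$$
and form empirical distributions $\hat p,\hat q$ from $n_0$ ordinary samples each. Whenever
$$(\hat p(x)-\hat q(x))^2>\lambda\,(2\hat p(x)+2\hat q(x)+\lambda),$$
put $x$ in $S_+$ or $S_-$ according to the sign of $\hat p(x)-\hat q(x)$. In both cases let $U=[N]\setminus(S_+\cup S_-)$.

**Step 2: Draw an element and thin out costly ones.** Draw $x\sim P$. Return $1$ if $x\in S_-$ and $0$ if $x\in S_+$. Otherwise draw $\xi$ uniformly from $(0,1)$ and run $P$-trials for $x$, stopping at the first success or after $\lfloor\xi^{-2}\rfloor$ trials. If trial number $\tau$ succeeds, set $G=\sqrt\tau$. If none succeeds, set $G=0$ and return $0$.

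**Step 3: Race the two scores.** Repeatedly run a $P$-trial or a $Q$-trial for $x$, chosen by a fair coin, until one succeeds. If the success is a $P$-trial, return $0$.

**Step 4: Find the scale of $x$.** For $r=1,2,\dots$, apply Lemma 2.1 to the coins "$x$ wins $\mathrm{Duel}_P(x,2^{-i})$" for $0\le i\le r\lceil\log_2N\rceil$. Set $\rho=2^{-i}$ for the returned index $i$, and run $\mathrm{Duel}_P(x,\rho)$ twice more. If $x$ wins the first duel and loses the second, accept $\rho$ and leave the loop.

**Step 5: Build the coin and evaluate it.** To make one flip, repeat the pair $\mathrm{Duel}_P(x,\rho)$, $\mathrm{Duel}_Q(x,\rho)$ until $x$ wins exactly one of the two. The flip is $+1$ if that win is under $P$, and $-1$ otherwise. Make one flip, and return $0$ if it is $+1$. Otherwise apply Lemma 3.2 with fresh flips and return $2G\hat g$.

**Step 6: Average.** Define $Y_Q$ by exchanging $P$ with $Q$ and $S_+$ with $S_-$. Output one minus the average of $\lceil C/\varepsilon^2\rceil$ independent copies of $Y_P+Y_Q$. If the number of queries reaches $C'B/\varepsilon^2$, stop and output $0$. Here $C$ and $C'$ are sufficiently large constants.

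### 3.2 Analysis

**Theorem 3.1.** *For every $P,Q$, VCE estimates $d_{\rm TV}(P,Q)$ within $\varepsilon$ with probability at least $2/3$. Hence*
$$\mathsf T(N,\varepsilon)=O\!\left(\frac{\log\log N+\log\min\{N,1/\varepsilon\}}{\varepsilon^2}\right).$$

Appendix D contains the proof.

**Insights:** The bound has three components:
$$\underbrace{\varepsilon^{-2}}_{\text{sampled elements}}\times\Big(\underbrace{\log\log N}_{\text{finding a scale}}+\underbrace{\log\min\{N,1/\varepsilon\}}_{\text{resolving }|f|\text{ near }0}\Big).$$
Duels are exact, so a poor choice of $\rho$ costs queries but introduces no bias. Steps 2 and 3 control that cost. A duel under $Q$ can be very expensive for an element drawn from $P$. Step 3 continues with probability $\beta/(\alpha+\beta)$, which turns the cost $1/\alpha+1/\beta$ into $1/\alpha$. Step 2 reduces this to $\alpha^{-1/2}$, which has bounded mean.

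## 4 Matching Lower Bounds

The estimator runs a new search for each element that it evaluates. We now construct instances on which this is unavoidable.

### 4.1 Construction

Let $N$ be large, let $K=\lfloor(\log N)^{1/3}\rfloor$, and fix $\theta\in(0,1)$.

**Step 1: Draw hidden scales.** For each level $j\in[K]$, draw $s_j$ independently and uniformly from $[K]$, and put $W_j=K^{(j-1)K+s_j}$. Then $W_{j+1}\ge KW_j$ and $K\le W_j\le K^{jK}\le N$.

**Step 2: Draw marks.** Draw independent marks $z_j\in\{-1,0,1\}$ from the law $\nu_\theta$ given by $\nu_\theta(\pm1)=\theta/2$ and $\nu_\theta(0)=1-\theta$.

**Step 3: Assign types.** Each element of $[N]$ independently receives type $j\in[K]$ with probability $\mu_j=1/(KW_j)$. It receives type $0$ with the remaining probability $\mu_0\ge1-2/K^2$.

**Step 4: Assign weights.** For $\sigma=\pm1$, let $w^\sigma(i)=1$ if $i$ has type $0$, and $w^\sigma(i)=W_j(1+\sigma z_j/2)$ if it has type $j\ge1$. Let $P\propto w^+$ and $Q\propto w^-$.

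### 4.2 Analysis

**Theorem 4.1.** *There is a constant $N_0$ such that, if $N\ge N_0$ and $\varepsilon\ge(\log N)^{-1/15}$, then $\mathsf T(N,\varepsilon)=\Omega(\varepsilon^{-2}\log\log N)$.*

Appendix E contains the proof. The distance between $P$ and $Q$ is close to $\theta/4$, so an estimator must read about $\varepsilon^{-2}$ marks. We show that it can read $z_j$ only after locating $s_j$, and that locating one scale does not help with the others.

For smaller $\varepsilon$, a different construction gives a bound that is at least as large.

**Theorem 4.2.** $\mathsf T(N,\varepsilon)=\Omega(\varepsilon^{-2}\log\min\{N,1/\varepsilon\})$.

Appendix F contains the proof.

**Corollary 4.1.** *For all $N\ge3$ and $0<\varepsilon\le1/64$,*
$$\mathsf T(N,\varepsilon)=\Theta\!\left(\frac{\log\log N+\log\min\{N,1/\varepsilon\}}{\varepsilon^2}\right).$$

*Proof.* Theorem 3.1 is the upper bound. When Theorem 4.1 applies, take the larger of the two lower bounds. Otherwise $\log\log N=O(\log\min\{N,1/\varepsilon\})$, and Theorem 4.2 suffices. ∎

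Adar et al. (2025) distinguish $P=Q$ from $d_{\rm TV}(P,Q)>\varepsilon$ with $(\varepsilon^{-1}\log\log N+\varepsilon^{-5})\,\mathrm{polylog}(1/\varepsilon)$ queries. On large enough domains, estimation is therefore harder than testing by a factor of $\tilde\Omega(1/\varepsilon)$.

## 5 Conclusion

We determined the conditional sampling complexity of distance estimation up to an absolute constant. The cost of finding the scale of an element and the cost of resolving small biases add, and their sum is multiplied by $\varepsilon^{-2}$.

Our estimator uses unstructured query sets and many rounds of adaptivity, and we have counted only queries. Natural next steps are to ask how far these resources can be restricted at the same cost, and to treat other divergences.

# Supplementary Materials

## A Related work

**Conditional sampling.** Falahatgar et al. (2015) and Adar et al. (2025) compare an element with a random set and find the density of that set by binary search. We use both ideas. Narayanan (2020) estimates the distance to the uniform distribution with $\tilde O(\varepsilon^{-2})$ queries by treating biases scale by scale, and the distance to any known distribution with $\tilde O(\varepsilon^{-4})$ queries. Kumar et al. (2025) study distance estimation with subcube queries, and Kamath (2026) studies non-adaptive equivalence testing.

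**Lower bounds.** Geometrically separated levels with a hidden scale were used by Acharya et al. (2018) and Chakraborty et al. (2024). Our construction gives every level its own independent scale. Adar et al. (2025) reduce one binary search to the estimation of one mass. Our reduction from many coins to one stopped coin in Appendix F follows the approach of Lee & Valiant (2021), who also use early stopping to estimate properties of a population of coins.

**Comparisons and unbiased estimation.** Liu et al. (2026) recover an absolute utility by treating a binary label as a comparison with a virtual alternative of known value. That comparison is an assumption of their feedback model, whereas Lemma 3.1 constructs one. The cancellation in Lemma 3.1 is a balance identity of the kind behind the acceptance ratio method of Bennett (1976). Racing two events to obtain their odds is the two-coin method (Gonçalves et al., 2017). Lemma 3.2 uses randomized truncation (Rhee & Glynn, 2015), with survival probabilities that depend on the data.

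## B The Coin Estimator

Let $b_n=4^{-n}\binom{2n}n$. This sequence is decreasing, satisfies $1/(2\sqrt n)\le b_n\le1/\sqrt n$ for $n\ge1$, and has generating function $(1-u)^{-1/2}$. Substituting $u=1-f^2$ gives
$$g(f)=1-\sum_{j\ge0}d_j,\qquad d_j=f^2\sum_{2^j\le n<2^{j+1}}b_n(1-f^2)^{n-1}.\tag{2}$$
The identity also holds at $f=0$ and $f=\pm1$, by inspection.

Put $m_j=L2^j$ and $\pi_{J_0}=2^{-J_0}$, and draw a fresh $\xi$ uniformly from $(0,1)$. For $j=J_0,\dots,J_1-1$, stop if $\xi>\pi_j$, and otherwise perform the following stage with fresh flips.

1. Draw an integer $n$ uniformly from $[2^j,2^{j+1})$, and let $k=n-1$. Make $4k$ flips and let $H$ be the number equal to $+1$. Writing $(a)_k$ for the falling factorial, set
$$R=4^k\,\frac{(H)_k\,(4k-H)_k}{(4k)_{2k}}.$$
2. Take three independent empirical means $\hat f_j,\hat f_j',\hat f_j''$ of $m_j$ flips each. Set $\Delta_j=2^jb_nR\,\hat f_j'\hat f_j''$.
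3. Set $\hat v_j=2^j\hat f_j^2$ and, with $1/0=\infty$,
$$\gamma_j=2^{-j}\max\big\{1/L,\ \min\{\hat v_j,1/\hat v_j\}\big\},\qquad\pi_{j+1}=\min\{\pi_j,\gamma_j\}.$$

Return $\hat g=1-\sum_j\Delta_j/\pi_j$, where the sum is over the stages performed.

## C Supporting Lemmas

We first prove the two lemmas of Section 3 and then bound the costs of Steps 2 and 4.

**Proof of Lemma 3.1.** Let
$$\Gamma=\sum_{y\ne x}p(y)\,\mathbb E\frac1{P(A\cup\{x,y\})}.$$
Experiment 3 declares a winner with probability $p(x)\Gamma$. Experiment 4 does so with probability
$$\sum_{y\ne x}\mathbb E\frac{\mathbf 1\{y\in A\}\,p(y)}{P(A\cup\{x,y\})}=\rho\,\Gamma,$$
because $A\cup\{y\}$ is independent of the event $y\in A$. A round is therefore won by $x$ with probability $p(x)(1+\Gamma)/4$, and by the virtual item with probability $\rho(1+\Gamma)/4$. This gives the claimed winning probability. Moreover,
$$(p(x)+\rho)(1+\Gamma)\overset{(a)}\ge p(x)+\sum_{y\ne x}p(y)\frac{p(x)+\rho}{p(x)+\rho+p(y)}\overset{(b)}\ge\alpha(x).$$
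Step (a) is Jensen's inequality with $\mathbb EP(A)\le\rho$. Step (b) holds because $t/(t+p(y))$ is nondecreasing in $t$. So there are at most $4/\alpha(x)$ rounds in expectation, each with at most two queries. ∎

**Proof of Lemma 3.2.** For the analysis, generate the variables of all stages in advance. The $\Delta_j$ are then independent of each other, of $\xi$, and of all the $\pi_i$.

Write $v_j=2^jf^2$. We use the fact that, along any positive sequence $u_j$ with $u_{j+1}=2u_j$, the sums of $\min\{u_j,1/u_j\}$ and of $u_j^ae^{-u_j/8}$, for $1/2\le a\le3$, are $O(1)$. Bounds that contain $1/v_j$ are needed only when $f\ne0$.

*One stage.* The factorial moments of the binomial distribution give $\mathbb E[R\mid n]=(1-f^2)^k$. The numerator of $R$ is nonnegative and is largest at $H=2k$. Hence
$$0\le R\le4^k\binom{2k}k\Big/\binom{4k}{2k}=b_k/b_{2k}\le3 .$$
Thus $\mathbb E\Delta_j=d_j$ and $\mathbb E[R^2\mid n]\le3(1-f^2)^k$. We also have $2^jb_n\le2^{j/2}$, $(1-f^2)^k\le e^{1-v_j}$ and $\mathbb E\hat f_j^2\le f^2+1/m_j$. Therefore
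$$d_j\le3\cdot2^{-j/2}v_je^{-v_j},\qquad\mathbb E\Delta_j^2\le9\cdot2^{-j}(v_j+1/L)^2e^{-v_j}.\tag{3}$$
The same second moment bound and Hoeffding's inequality give
$$\mathbb E\hat v_j\le v_j+1/L,\qquad\Pr(\hat v_j<v_j/4)\le e^{-Lv_j/8}.\tag{4}$$

*Mean.* The $\pi_j$ are nonincreasing and lie in $(0,1]$, so stage $j$ is performed exactly when $\xi\le\pi_j$. It follows that $\tilde g(f)=1-\sum_{J_0\le j<J_1}d_j$. The terms of (2) that are omitted satisfy
$$\sum_{j\ge J_1}d_j\le b_{2^{J_1}}\le2^{-J_1/2},\qquad\sum_{j<J_0}d_j\le f^2\sum_{1\le n<2^{J_0}}n^{-1/2}\le\mathbf 1\{J_0>0\}\,2^{1+J_0/2}f^2 .$$

*Cost.* By (4), $\mathbb E\min\{\hat v_j,1/\hat v_j\}$ is at most $v_j+1/L$, and also at most $4/v_j+e^{-v_j/8}$. Hence
$$2^j\,\mathbb E\gamma_j=O\big(1/L+\min\{v_j,1/v_j\}\big).$$
Stage $j$ uses $O(m_j)$ flips, and there are fewer than $L$ stages. The expected number of flips is therefore
$$O\Big(\sum_jm_j\mathbb E\pi_j\Big)=O\Big(L+L\sum_j2^j\,\mathbb E\gamma_j\Big)=O(L).$$

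*Second moment.* We always have $1/\gamma_i\le m_i$, and so $1/\pi_j\le L2^j$. If $f\ne0$ and $\hat v_i\ge v_i/4$, then $1/\gamma_i\le2^i\hat v_i+4/f^2$. Since $1/\pi_j$ is the maximum of $2^{J_0}$ and the $1/\gamma_i$ with $J_0\le i<j$,
$$\frac1{\pi_j}\le2^{J_0}+\frac4{f^2}+\sum_{J_0\le i<j}\big(2^i\hat v_i+m_i\mathbf 1\{\hat v_i<v_i/4\}\big).$$
By (4), the sum has expectation at most $2^j(v_j+1)+f^{-2}\sum_iLv_ie^{-Lv_i/8}$. As $f^{-2}=2^j/v_j$, we obtain
$$\mathbb E[1/\pi_j]=O\big(2^j\min\{L,\ v_j+1/v_j\}\big).\tag{5}$$
Consequently,
$$\begin{aligned}
\mathbb E(1-\hat g)^2&\overset{(a)}=\sum_j\mathbb E[1/\pi_j]\Big(\mathbb E\Delta_j^2+2d_j\sum_{j<i<J_1}d_i\Big)\\
&\overset{(b)}=O\Big(\sum_j\min\{L,v_j+1/v_j\}\,\big(L^{-2}+v_j^2+v_j^{3/2}\big)e^{-v_j}\Big)\\
&=O\Big(\sum_j\big[1/L+(v_j^{1/2}+v_j^3)e^{-v_j}\big]\Big)=O(1).
\end{aligned}$$
In (a), we use that stages $j\le i$ are both performed with conditional probability $\pi_i$. Step (b) follows from (3), (5) and $\sum_id_i\le|f|=2^{-j/2}v_j^{1/2}$. ∎

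**Lemma C.1.** *Fix $x\in U$ with $p(x)>0$, and write $\alpha=\alpha(x)$. In Step 2 of VCE, $\mathbb EG=1$, $\mathbb EG^2\le\alpha^{-1/2}$ and $\Pr(G\ne0)\le3\alpha^{1/2}$. The expected number of trials is at most $3\alpha^{-1/2}$.*

*Proof.* Let $\tau$ be the time of the first success in an unlimited sequence of trials. Given $\tau$, we have $G=\sqrt\tau$ with probability $\tau^{-1/2}$, and $G=0$ otherwise. Thus $\mathbb EG=1$ and $\mathbb EG^2=\mathbb E\sqrt\tau\le\alpha^{-1/2}$. The expected number of trials is
$$\Sigma=\sum_{t\ge1}(1-\alpha)^{t-1}t^{-1/2}\le\sum_{t\le1/\alpha}t^{-1/2}+\sqrt\alpha\sum_{t\ge1}(1-\alpha)^{t-1}\le3\alpha^{-1/2}.$$
Finally, $\Pr(G\ne0)=\alpha\Sigma$. ∎

For $p(x)>0$, let $r(x)$ be the least integer $r\ge1$ with $p(x)\ge N^{-r}$, and let $\kappa(\rho)=(p(x)+\rho)^2/(p(x)\rho)$.

**Lemma C.2.** *Step 4 of VCE makes $O(r(x)^2B)$ duels in expectation. The accepted $\rho$ satisfies $\mathbb E\kappa(\rho)\le r(x)+9$.*

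*Proof.* A proposed $\rho$ is accepted with probability $1/\kappa(\rho)$. In an attempt with $r\ge r(x)$, the hypothesis of Lemma 2.1 holds. With probability at least $2/3$ the proposal then satisfies $1/4\le p(x)/\rho\le2$, so that $\kappa(\rho)\le25/4$. Each such attempt therefore ends the loop with probability at least $1/10$.

Hence the number $M$ of attempts satisfies $\mathbb EM\le r(x)+9$ and $\mathbb EM^2=O(r(x)^2)$. Attempt $r$ uses $O(rB)$ duels, which proves the first claim. If $\rho_r$ denotes its proposal, then
$$\mathbb E\kappa(\rho)=\sum_r\Pr(M\ge r)\,\mathbb E\Big[\kappa(\rho_r)\cdot\frac1{\kappa(\rho_r)}\Big]=\mathbb EM.\qquad∎$$

**Lemma C.3.** $\mathbb E_{x\sim P}\big[r(x)^2\alpha(x)^{-1/2}\big]=O(1)$.

*Proof.* Let $F(x)=P\{y:p(y)\le p(x)\}$. Then $\alpha(x)\ge F(x)/2$, and $\Pr(F(x)\le u)\le u$ for every $u\ge0$. Thus $\mathbb E\alpha^{-3/4}=O(1)$. Also $\Pr(r(x)>r)\le N^{1-r}$, so $\mathbb Er(x)^6=O(1)$. Hölder's inequality with exponents $3/2$ and $3$ finishes the proof. ∎

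## D Proof of Theorem 3.1

The choices in Step 1 give $L=O(\log\min\{N,1/\varepsilon\})=O(B)$. We condition on the outcome of Step 1 until we bound the bias.

**We first compute the moments.** Fix $x\in U$ with $p(x)>0$, and drop the argument $x$. Step 3 continues with probability $\beta/(\alpha+\beta)$. In particular, it continues only if $q>0$.

By Lemma 3.1, a pair of duels in Step 5 yields $+1$ and $-1$ with probabilities
$$\frac{p\rho}{(p+\rho)(q+\rho)}\qquad\text{and}\qquad\frac{q\rho}{(p+\rho)(q+\rho)}.$$
The flips therefore have bias $f$, whatever the value of $\rho$. Given $x$, the variable $G$, the race and the flips are independent. Lemmas 3.2 and C.1 give
$$\mathbb E[Y_P\mid x]=\frac\beta{\alpha+\beta}\cdot\frac{2q}{p+q}\,\tilde g(f),\qquad\mathbb E[Y_P^2\mid x]=O(\alpha^{-1/2}).$$
By Lemma C.3, $\mathbb EY_P^2=O(1)$, and the same holds for $Y_Q$. The factors $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$ sum to one, and $\tilde g$ is even. Hence
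$$\mathbb E[Y_P+Y_Q]=P(S_-)+Q(S_+)+\sum_{x\in U:\ p(x)q(x)>0}h(x)\,\tilde g(f(x)).\tag{6}$$

**We then bound the number of queries.** Given $\rho$, the expected number of pairs of duels in one flip is
$$\frac{(p+\rho)(q+\rho)}{\rho(p+q)}\le\frac{p+\rho}\rho\Big(1+\frac\rho p\Big)=\kappa(\rho).$$
The number of flips has mean $O(L)$ for every $\rho$. By Lemma C.2, Steps 4 and 5 together make $O(r(x)^2B)$ duels in expectation. Given the past, each duel costs at most $8(1/\alpha+1/\beta)$ queries in expectation. Step 3 costs $O(1/\alpha)$.

Using Lemma C.1, the expected cost given $x$ is
$$O\!\left(\alpha^{-1/2}+\alpha^{1/2}\Big[\frac1\alpha+\frac\beta{\alpha+\beta}\Big(\frac1\alpha+\frac1\beta\Big)r(x)^2B\Big]\right)=O\big(r(x)^2\alpha^{-1/2}B\big).$$
If $\beta=0$, the last term in the brackets is absent. By Lemma C.3, each copy of $Y_P+Y_Q$ costs $O(B)$ queries in expectation.

**We finally bound the bias.** If $\varepsilon N^2\ge1$, then (1), (6), Lemma 3.2 and $\sum_xh(x)\le1$ show that the bias is at most $\varepsilon/8$.

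Suppose that $\varepsilon N^2<1$. Write $s=p+q$ and $D=p-q$, with empirical versions $\hat s$ and $\hat D$. Both estimates have variance at most $s/n_0$. By Chebyshev's inequality and a union bound, with probability at least $0.98$,
$$|\hat s-s|\le\sqrt{\lambda s}\quad\text{and}\quad|\hat D-D|\le\sqrt{\lambda s}\qquad\text{for all }x.$$
On this event, $\sqrt{\lambda s}\le(s+\lambda)/2$ gives $s\le2\hat s+\lambda\le3s+2\lambda$.

Every $x\in S_+\cup S_-$ then has $|\hat D|>\sqrt{\lambda s}$, so its sign is correct. Thus $P(S_-)+Q(S_+)=\sum_{x\notin U}\min\{p,q\}$.

Every $x\in U$ has $D^2\le2\hat D^2+2\lambda s\le8\lambda s+4\lambda^2$. Together with $D^2\le s^2$, this gives $sf^2=D^2/s\le12\lambda$ whenever $s>0$. Since $h\le s/2$, the bias is at most
$$\frac\varepsilon8+2^{J_0/2}\cdot12N\lambda\le\frac\varepsilon8+\frac{1200}{\varepsilon n_0}\le\frac\varepsilon4 .$$

For large $C$, Chebyshev's inequality puts the average within $\varepsilon/2$ of its mean with probability at least $0.9$. For large $C'$, Markov's inequality shows that the query limit is reached with probability at most $0.1$. The total failure probability is at most $0.22$. ∎

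## E Proof of Theorem 4.1

We show that the distance concentrates, replace the oracle by two simpler ones, and then count the marks that an algorithm can read.

**Lemma E.1.** *In the construction of Section 4.1, $\mathbb E|d_{\rm TV}(P,Q)-\theta/4|=O(K^{-1/2})$.*

*Proof.* Let $\bar w^\sigma=\frac1N\sum_iw^\sigma(i)$ and $\bar D=\frac1N\sum_i|w^+(i)-w^-(i)|$. Given the scales and marks, their means are
$$\mu_0+1+\frac\sigma{2K}\sum_jz_j\qquad\text{and}\qquad\frac1K\sum_j|z_j|.$$
Their conditional variances are $O(1/K)$, because $\sum_{j\ge1}\mu_jW_j^2\le2N/K$. The marks are independent, so $\mathbb E|\bar w^\sigma-2|$ and $\mathbb E|\bar D-\theta|$ are $O(K^{-1/2})$.

Next, $\|P-w^+/(2N)\|_1=|1-\bar w^+/2|$, and likewise for $Q$. The triangle inequality gives
$$|2d_{\rm TV}(P,Q)-\bar D/2|\le|1-\bar w^+/2|+|1-\bar w^-/2|.\qquad∎$$

Fix a deterministic algorithm that makes $T$ queries $(\sigma_t,S_t)$, where $\sigma_t=+1$ names $P$ and $\sigma_t=-1$ names $Q$. An *outcome* consists of all scales, marks, types and answers. The *real experiment* draws an instance and runs the algorithm on it.

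Let $F_t$ be the set of elements of $S_t$ that were not returned before time $t$, and let $n_t=|F_t|$. Let $k_t$ be the largest $k\in\{0,\dots,K\}$ with $K^{kK}\le n_t$, and take $k_t=0$ if $n_t=0$. Whatever the scales are,
$$\sum_{1\le j\le k_t}W_j\le2n_t,\qquad n_t\sum_{j\ge k_t+2}\mu_j\le2/K^2 .\tag{7}$$

**The lazy experiment.** Draw the scales, but no marks or types. At time $t$, set
$$\tilde Z_t=\sum_{i\in S_t\setminus F_t}w^{\sigma_t}(i)+n_t\,(1+k_t/K),$$
and choose the answer as follows:

- Each $i\in S_t\setminus F_t$ is returned with probability $w^{\sigma_t}(i)/\tilde Z_t$.
- Each $i\in F_t$ is returned and given type $0$ with probability $1/\tilde Z_t$.
- For each $1\le j\le k_t$, each $i\in F_t$ is returned and given type $j$ with probability $1/(K\tilde Z_t)$.

In the last case, abort if type $j$ has been used before. Otherwise draw $z_j$ from the probability distribution
$$\nu_\theta^{\sigma_t}(z)=(1+\sigma_tz/2)\,\nu_\theta(z).$$
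After the last query, draw the remaining marks from $\nu_\theta$. Then draw an independent *background type* from $(\mu_j)$ for every element. Elements that were never returned receive their background type.

**Lemma E.2.** *The real and lazy experiments are within total variation distance $O(T/\sqrt K)$.*

*Proof.* We may assume $T\le\sqrt K$. Since $\tilde Z_t\ge n_t$, each query aborts with probability at most $T/K$.

Consider an outcome $\omega$ that the lazy experiment can produce without aborting. Let $Z_t=\sum_{i\in S_t}w^{\sigma_t}(i)$. The real probability of $\omega$ is the prior probability of its scales, marks and types, multiplied by $\prod_tw^{\sigma_t}(i_t)/Z_t$, where $i_t$ is the $t$-th answer. In the lazy experiment, a new answer of type $j\ge1$ contributes the factor
$$\frac{(1+\sigma_tz_j/2)\,\nu_\theta(z_j)}{K\tilde Z_t}=\mu_j\,\nu_\theta(z_j)\,\frac{w^{\sigma_t}(i_t)}{\tilde Z_t}.$$
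A new answer of type $0$ contributes $w^{\sigma_t}(i_t)/\tilde Z_t$, without the prior factor $\mu_0$. If $a\le T$ distinct answers have type $0$, it follows that
$$\frac{\Pr_{\rm real}(\omega)}{\Pr_{\rm lazy}(\omega)}=\mu_0^a\prod_t\frac{\tilde Z_t}{Z_t}\ge1-\frac{2T}{K^2}-\sum_t\min\{1,X_t\}.\tag{8}$$
Here $X_t=(Z_t-\tilde Z_t)_+/n_t$, with $X_t=0$ when $n_t=0$.

We bound $X_t$ under the lazy law. Write $n=n_t>0$ and $k=k_t$. Elements of type $0$ contribute at most $n$ to the weight of $F_t$, so
$$Z_t-\tilde Z_t\le V_0+(V_1-nk/K)+V_2+V_3 .$$
Here $V_0$ is the $\sigma_t$-weight of the elements of $F_t$ that are returned with a nonzero type at some time $t'\ge t$. The variables $V_1,V_2,V_3$ are the $\sigma_t$-weights that $F_t$ would receive from background types in $[1,k]$, $\{k+1\}$ and $[k+2,K]$, respectively.

Given the history before time $t'\ge t$, the expected contribution of query $t'$ to $V_0$ is at most
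$$|F_t\cap F_{t'}|\sum_{1\le j\le k_{t'}}\frac{3W_j/2}{K\tilde Z_{t'}}\le\frac{3n}K,$$
by (7). Hence $\mathbb E[V_0/n]\le3T/K$.

For the other terms, condition on the scales and on a complete run that does not abort. The background types are still independent with law $(\mu_j)$. Given the marks as well, $V_1$ has mean $\frac nK\sum_{j\le k}(1+\sigma_tz_j/2)$, and by (7) its variance is at most $9n^2/(2K)$. At most $T$ marks were drawn during the run, and the others are independent with mean zero. Thus
$$\mathbb E|V_1/n-k/K|\le3/\sqrt K+T/(2K).$$
Also $\mathbb E[V_2/n]\le3/(2K)$, and $\Pr(V_3\ne0)\le2/K^2$ by (7).

Altogether, $\mathbb E[\min\{1,X_t\};\text{ no abort}]=O(K^{-1/2})$. The total variation distance equals the abort probability plus $\sum_\omega(\Pr_{\rm lazy}(\omega)-\Pr_{\rm real}(\omega))_+$. By (8), it is at most $T^2/K+O(T/\sqrt K)$. ∎

**The rounded experiment.** Call a previously returned element of nonzero type *special*. In the lazy experiment, the other possible answers to query $t$ have total weight
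$$\Omega_t=|\{i\in S_t\setminus F_t:i\text{ has type }0\}|+n_t(1+k_t/K).$$
An *ordinary draw* is the lazy answer conditioned on being one of these. Its choice of element and type depends on no scale and no mark.

If $S_t$ contains no special element, the rounded oracle makes an ordinary draw. Otherwise let $i^*$ be the special element of $S_t$ with the largest type $j$, and let $w^*=w^{\sigma_t}(i^*)$. If $\Omega_t=0$, the oracle returns $i^*$. If $\Omega_t>0$, let $u$ be an integer nearest to $\log_K\Omega_t-(j-1)K$. The oracle *probes* $s_j$ at $u$:

- If $s_j>u$, it returns $i^*$.
- If $s_j<u$, it makes an ordinary draw.
- If $s_j=u$, level $j$ is *hit*. The oracle returns $i^*$ with probability $w^*/(w^*+\Omega_t)$, and otherwise makes an ordinary draw.

**Lemma E.3.** *The answer sequences of the lazy and rounded experiments are within total variation distance $O(T/\sqrt K)$.*

*Proof.* Special elements have distinct types, so those in $S_t$ other than $i^*$ weigh at most $3W_j/K\le6w^*/K$ in total. If $s_j>u$, then $\Omega_t/w^*\le2/\sqrt K$. If $s_j<u$, then $w^*/\Omega_t\le2/\sqrt K$. From a common state, the two oracles can therefore be coupled to disagree with probability at most $6/K+2/\sqrt K$. Sum this over the $T$ queries. ∎

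Let $\theta_0=1/2$ and $\theta_1=1/2+16\varepsilon\le3/4$.

**Lemma E.4.** *The KL divergence between the rounded answer sequences under $\theta_0$ and $\theta_1$ is $O(\varepsilon^2T/\log K)$.*

*Proof.* The mark $z_j$ has no effect until level $j$ is first hit. We postpone drawing it until then, using the law $\nu_\theta^\sigma$ fixed by the query that created the level. Let the *record* consist of the answers, their types, the probe results and the marks drawn.

At a hit, $W_j$ is determined by the record. The probability of a record therefore depends on the scales only through whether they agree with its probe results. So, given the record, the $s_j$ are independent and uniform on the intervals $I_j$ that the probes allow, under either value of $\theta$.

The only steps whose conditional law depends on $\theta$ are thus the draws of marks. Under $\nu_\theta^\sigma$, a mark is nonzero with probability $\theta$, and its sign given that it is nonzero does not depend on $\theta$. Let $H$ be the number of levels hit. By the chain rule, the divergence between the records is
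$$\mathbb E_{\theta_0}[H]\cdot\mathrm{KL}\big(\mathrm{Ber}(\theta_0)\,\|\,\mathrm{Ber}(\theta_1)\big)=O(\varepsilon^2)\,\mathbb E_{\theta_0}[H].$$

Consider the potential $\Phi=\sum_j\log(K/|I_j|)$, which starts at $0$. The expected increase of $\Phi$ in one probe equals the conditional entropy of its result, which is at most $\log3$. A level that has been hit has $|I_j|=1$. Hence $\mathbb E[H]\log K\le\mathbb E\Phi\le T\log3$. The answers are a function of the record, so the claim follows. ∎

**We now prove Theorem 4.1.** Lemmas E.2–E.4 and Pinsker's inequality show that the real answer sequences under $\theta_0$ and $\theta_1$ are within total variation distance
$$O\big(T/\sqrt K+\varepsilon\sqrt{T/\log K}\big).$$
Averaging over the random seed gives the same bound for the output of a randomized algorithm.

The values $\theta_0/4$ and $\theta_1/4$ differ by $4\varepsilon$. Compare the output of a valid estimator with their midpoint. By Lemma E.1 and Markov's inequality, this identifies $\theta$ with error probability at most $1/3+O(1/(\varepsilon\sqrt K))$ under each hypothesis. Since $1/\varepsilon\le(K+1)^{1/5}$, the total variation distance must be at least $1/4$ once $N$ is large. Therefore
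$$T=\Omega\big(\min\{\sqrt K,\ \varepsilon^{-2}\log K\}\big)=\Omega(\varepsilon^{-2}\log\log N).\qquad∎$$

## F Proof of Theorem 4.2

We begin with a bound on what one adaptively stopped coin can reveal about many bias scales at once.

Let $S_t$ be the sum of $t$ fair $\pm1$ flips. For $0<\delta\le1/2$, the likelihood ratio of a coin whose bias is uniform on $\{-\delta,\delta\}$, against the fair coin, is the martingale
$$M_t^\delta=(1-\delta^2)^{t/2}\cosh(S_t\operatorname{artanh}\delta).$$

**Lemma F.1.** *Let $\delta_1,\dots,\delta_L\in(0,1/2]$ satisfy $\delta_{\ell+1}=2\delta_\ell$. For every bounded stopping time $\tau$,*
$$\sum_{\ell}\delta_\ell^{-2}\,\mathbb E\frac{(M_\tau^{\delta_\ell}-1)^2}{M_\tau^{\delta_\ell}+1}=O(\mathbb E\tau).$$

*Proof.* Let $V_t=t+S_t^2$ and $V=\max_{t\le\tau}V_t$. Doob's inequality and $\mathbb ES_\tau^2=\mathbb E\tau$ give $\mathbb EV\le5\,\mathbb E\tau$.

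Fix $\delta$ and write $M_t=M_t^\delta$. The bounds $0\le\log\cosh y\le y^2/2$, $\operatorname{artanh}\delta\le\sqrt2\,\delta$ and $\log(1-\delta^2)\ge-2\delta^2$ give $|\log M_t|\le\delta^2V_t$. Let $\zeta$ be the first time that $\delta^2V_t>1$. Since $V_{t+1}\le2V_t+3$, we have $M_\zeta\le e^3$. Then
$$\begin{aligned}
\mathbb E\frac{(M_\tau-1)^2}{M_\tau+1}&\overset{(a)}\le4\,\mathbb E[\delta^4V^2;\ \zeta>\tau]+\mathbb E[M_\tau+1;\ \zeta\le\tau]\\
&\overset{(b)}\le22\,\mathbb E\min\{\delta^4V^2,1\}.
\end{aligned}$$
In (a), we use $|e^y-1|\le2|y|$ for $|y|\le1$. In (b), optional stopping replaces $M_\tau$ by $M_\zeta$, and we use $\{\zeta\le\tau\}=\{\delta^2V>1\}$.

Finally, $\sum_\ell\min\{\delta_\ell^2V^2,\delta_\ell^{-2}\}=O(V)$, since the sum is bounded by two geometric series. ∎

**We now construct the instances.** The bound $\Omega(\varepsilon^{-2})$ always holds. To see this, take $Q$ uniform on $\{1,2\}$ and let $P$ give these elements masses $(1/2,1/2)$ or $(1/2+3\varepsilon,1/2-3\varepsilon)$. Each query contributes $O(\varepsilon^2)$ to the KL divergence. We may therefore assume that $\min\{N,1/\varepsilon\}$ exceeds a large constant. Set
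$$L=\Big\lfloor\log_2\min\Big\{\frac{\sqrt N}{800},\frac1{32\varepsilon}\Big\}\Big\rfloor=\Theta(\log\min\{N,1/\varepsilon\}),\qquad\delta_\ell=16\varepsilon2^\ell\quad(\ell\in[L]).$$

Under hypothesis $b\in\{0,1\}$, draw $\vartheta_1,\dots,\vartheta_N$ independently as follows. Choose $\ell$ uniformly from $[L]$. With probability $(1+b2^{-\ell})/2$, let $\vartheta_i=\pm\delta_\ell$ with a fair sign, and otherwise let $\vartheta_i=0$. Take $p(i)\propto1+\vartheta_i$ and $Q$ uniform. By the triangle inequality,
$$\Big|d_{\rm TV}(P,Q)-\frac1{2N}\sum_i|\vartheta_i|\Big|\le\frac1{2N}\Big|\sum_i\vartheta_i\Big|.$$
It follows that $\mathbb E_b\big|d_{\rm TV}(P,Q)-\frac12\mathbb E_b|\vartheta_1|\big|\le\delta_L/\sqrt N\le\varepsilon/50$. The two values of $\frac12\mathbb E_b|\vartheta_1|$ differ by $4\varepsilon$.

Give element $i$ a coin of bias $\vartheta_i$. To answer a query to $P$ on $S$, repeatedly pick a uniform $i\in S$ and flip its coin, and return $i$ at the first $+1$. This simulation is exact and takes at most four flips in expectation. Queries to $Q$ need no flips.

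Simulate a valid $T$-query estimator in this way, stopping after $200T$ flips, and compare its output with the midpoint of the two values. The resulting test errs with probability at most $1/3+2/50$ under each hypothesis. Its two transcript laws are thus at total variation distance at least $1/4$, so their KL divergence is at least $1/8$.

**We then bound the divergence.** Fix the random seed of the test. Let $\tau_i$ be the number of flips of coin $i$, and let $M_{i,\ell}$ be $M^{\delta_\ell}$ evaluated on those flips. Relative to fair coins, the likelihood of the transcript under hypothesis $b$ is $\prod_im_{b,i}$, where
$$m_{b,i}=\frac1{2L}\sum_\ell\big[(M_{i,\ell}+1)+b2^{-\ell}(M_{i,\ell}-1)\big].$$

Let $\mathbb E^{(i)}$ denote expectation when coin $i$ is fair and the other coins follow hypothesis $1$. Given the flip sequences of the other coins, $\tau_i$ is a bounded stopping time for coin $i$. Therefore
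$$\begin{aligned}
\mathbb E_1\log\frac{m_{1,i}}{m_{0,i}}&\overset{(a)}\le\mathbb E^{(i)}\frac{(m_{1,i}-m_{0,i})^2}{m_{0,i}}\\
&\overset{(b)}\le\frac1{2L}\sum_\ell4^{-\ell}\,\mathbb E^{(i)}\frac{(M_{i,\ell}-1)^2}{M_{i,\ell}+1}\\
&\overset{(c)}=O\Big(\frac{\varepsilon^2}L\,\mathbb E^{(i)}\tau_i\Big)\overset{(d)}=O\Big(\frac{\varepsilon^2}L\,\mathbb E_1\tau_i\Big).
\end{aligned}$$
Step (a) uses $\log y\le y-1$, a change of measure for coin $i$, and $\mathbb E^{(i)}m_{0,i}=\mathbb E^{(i)}m_{1,i}=1$. Step (b) is the Cauchy–Schwarz inequality. Step (c) is Lemma F.1 with $4^{-\ell}=256\varepsilon^2/\delta_\ell^2$. Step (d) holds because $\vartheta_i=0$ has probability at least $1/4$ under hypothesis $1$.

Summing over $i$ and using $\sum_i\tau_i\le200T$, the divergence is $O(\varepsilon^2T/L)$ for every seed. Since its average over seeds is at least $1/8$, we conclude that $T=\Omega(L/\varepsilon^2)$. ∎
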